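# Sharp Learning-Rate Thresholds for Cloud-Assisted Training of On-Sensor Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Burago and Levorato train an on-sensor classifier by stochastic gradient steps, each followed by a parameter transformation that does not increase the risk. For independent observations, a decision function whose Lipschitz constant has a finite moment of order $\kappa>1$, and scores with bounded density, they prove that the risk converges if the learning rates satisfy $\sum\gamma_t^{2\kappa/(\kappa+1)}<\infty$. We determine exactly how far this condition can be relaxed. For vanishing, nonsummable, nonincreasing rates, the risk converges almost surely on every instance of their model if and only if $\sum\gamma_t^2(\gamma_1+\dots+\gamma_t)^{2/(\kappa-1)}<\infty$. Thus a logarithmic factor can be gained, but their exponent is optimal. It remains optimal for hyperplane classifiers in dimension seven, with a suitably chosen transformation. If the transformation only removes redundancy in the parameters, the optimal exponent for nonincreasing rates rises to $\min\{3\kappa/(\kappa+2),\,2-1/\kappa\}$. In particular, a transformation that never changes the classifier can make its error probability oscillate forever between nearly 0 and nearly 1 under square-summable rates.**

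## I. Introduction

A sensor that cannot wait for the cloud has to decide with a small classifier of its own. Burago and Levorato [1] proposed that the cloud keep tuning this classifier, using its own decisions as labels. Each update is a stochastic gradient step on a distance-weighted misclassification risk, followed by a transformation $\mathcal H$ of the parameters. The transformation is meant to remove redundancy or to apply prior knowledge, and it is only required not to increase the risk.

Their convergence theorem has an unusual hypothesis. If the Lipschitz constant of the decision function has a finite moment of order $\kappa$, the learning rates must satisfy $\sum\gamma_t^{2\lambda}<\infty$, where $\lambda=\kappa/(\kappa+1)$. With finite variance and $\gamma_t=t^{-a}$, this asks for $a>3/4$, whereas classical stochastic approximation asks for $a>1/2$. The difference limits how responsive the sensor can remain as training goes on.

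Two lines of research bear on this gap. The first concerns learning rates in the absence of such a transformation. Lei *et al.* [2] show that $\sum\gamma_t^{1+\alpha}<\infty$ suffices for $\alpha$-Hölder gradients. Nguyen *et al.* [3] show, under a drift condition and $p$ noise moments, that $\sum\gamma_t^p<\infty$ suffices and is sharp for polynomial rates. Related relaxations for smooth objectives appear in [4], and complexity lower bounds under heavy tails in [5]. Davis and Drusvyatskiy [6] treat weakly convex objectives, which include the present risk, with an error term of order $\sum\gamma_t^2$ under finite variance.

The second line studies moves within a level or sublevel set, known as teleportation, mainly as a means of acceleration [7], [8]. Mishkin *et al.* [8] point out that such moves need not be nonexpansive. None of these works settles the following question:

> *Which learning rates guarantee convergence of the risk for every instance allowed in [1], and how does the answer change if the transformation never alters the classifier?*

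Theorem 1 answers the first part with a necessary and sufficient condition. Theorem 2 answers the second with a different sharp exponent, for nonincreasing rates. Theorem 3 shows that the exponent of [1] is already optimal for hyperplanes.

All three lower bounds include rates for which the accumulated gradient noise converges almost surely, so they do not come from the rare large shocks used in [3]. Unlike the pathological examples for subgradient methods in [9], they have continuously differentiable objectives. The transformations in our examples are built for the purpose: they are discontinuous and depend on the data distribution, as [1] permits.

## II. Decision-Rule Learning Model

An observation $z$ has a feature vector $x$ and a label $y\in\{\pm1\}$ assigned by the cloud. The sensor declares it positive when $f(x,\theta)>\mu$. For $\tau=\mathrm{vec}[\theta,\mu]$, the risk and the error probability are

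$$V(\tau)\triangleq\mathbb E(v_\tau)_+,\qquad P_{\mathrm E}(\tau)\triangleq\mathbb P[v_\tau>0],\qquad v_\tau(z)\triangleq-y\,(f(x,\theta)-\mu).$$

**Algorithm 1** ([1]). *From a fixed $\tau_1$ of finite risk, iterate*

$$\tau_{t+1}=\mathcal H(\tilde\tau_{t+1}),\qquad \tilde\tau_{t+1}=\tau_t-\gamma_t\widehat G(z_{t+1},\tau_t),$$

*where $\widehat G(z,\tau)\triangleq\big(\mathbb 1[f(x,\theta)>\mu]-\mathbb 1[y=1]\big)\,\mathrm{vec}[\nabla_\theta f(x,\theta),-1]$.*

Fix $1<\kappa<\infty$. We call an instance *admissible* if it meets the first four conditions of [1, Theorem 1]:

1. The observations are i.i.d.
2. The functions $f(x,\cdot)$ and $\nabla_\theta f(x,\cdot)$ have Lipschitz constants $C_f(x)$ and $C_{\nabla f}(x)$, with $\mathbb E\,C_f(x)^\kappa<\infty$ and $\mathbb E\,C_{\nabla f}(x)<\infty$.
3. The score $f(x,\theta)$ has a density bounded by a constant $C_F$, uniformly in $\theta$.
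4. The Borel map $\mathcal H$ satisfies $V(\mathcal H(\tau))\le V(\tau)$ for all $\tau$.

Condition 3 gives $\mathbb P[|v_\tau|\le h]\le2C_Fh$. Hence ties have probability zero, $V$ is continuously differentiable, and $G(\tau)\triangleq\mathbb E\,\widehat G(z,\tau)=\nabla V(\tau)$.

We call $\mathcal H$ *rule-preserving* if it leaves the function $x\mapsto f(x,\theta)-\mu$ unchanged. The weight normalization in [1, Algorithm 2] is an example. A *schedule* is a deterministic sequence $\gamma_t>0$ with $\gamma_t\to0$ and $\sum\gamma_t=\infty$. We use the exponents

$$\lambda\triangleq\frac\kappa{\kappa+1},\quad \nu\triangleq\frac{\kappa-1}{\kappa+1},\quad q\triangleq\min\Big\{\frac{3\kappa}{\kappa+2},\,2-\frac1\kappa\Big\},\quad r\triangleq\min\{\kappa,2\},$$

which satisfy $1+\nu=2\lambda<q<r$. The first expression for $q$ applies when $\kappa\le2$. The letters $c$ and $K$ denote positive constants that may change between occurrences, and $\mathbb E_t$ denotes expectation given the history up to $\tau_t$.

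We need three standard facts about adapted sequences.

- **(M1)** If $X_t,Y_t,Z_t\ge0$, $\mathbb E_tX_{t+1}\le X_t-Y_t+Z_t$, and $\sum Z_t<\infty$ a.s., then a.s. $X_t$ converges and $\sum Y_t<\infty$ [10].
- **(M2)** A series of martingale differences $\zeta_t$ converges a.s. if $\sum\mathbb E_t|\zeta_t|^r<\infty$ a.s. [11, Theorem 2.17].
- **(M3)** If $0\le B_t\le K$ and $B_t$ is known at time $t+1$, then a.s. the series $\sum B_t$ and $\sum\mathbb E_tB_t$ converge or diverge together [12].

Both upper bounds use the stochastic Lyapunov method of [1], through the following inequality. For $h\ge0$, let $\ell_h(v)\triangleq\frac12\int_{-1}^1(v+hu)_+\,du$, $V_h(\tau)\triangleq\mathbb E\,\ell_h(v_\tau)$, and $G_h\triangleq\nabla V_h$. Then $V_h$ is nondecreasing in $h$, and $V\le V_h\le V+h/4$.

**Lemma 1.** *Let $z,z'$ be independent observations of an admissible instance. Put $C=1+C_f(x)$, $C'=1+C_f(x')$, $D=CC'$, $\tilde\tau=\tau-\gamma\widehat G(z',\tau)$, $v=v_\tau(z)$, and $\Delta=v_{\tilde\tau}(z)-v$. Then $\mathbb ED^\kappa<\infty$, $|\Delta|\le\gamma D$, and*

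$$\mathbb EV_h(\tilde\tau)\le V_h(\tau)-\gamma\langle G_h(\tau),G(\tau)\rangle+K\,\mathbb E\min\{\gamma^2D^2,\gamma D\}+\mathbb EB_h,\tag{1}$$

*where $B_h\triangleq\ell_h(v+\Delta)-\ell_h(v)-\ell_h'(v)\Delta$.*

*Proof.* The moment bound follows from independence. The step $\delta=\tilde\tau-\tau$ has $\|\delta\|\le\gamma C'$, and $v_\tau(z)$ is $C$-Lipschitz in $\tau$, so $|\Delta|\le\gamma D$. Moreover,

$$|\Delta-\langle\nabla v_\tau(z),\delta\rangle|\le\min\{C_{\nabla f}(x)\|\delta\|^2,\;2C\|\delta\|\}.$$

The mean of the right side over $z$ is at most $K\min\{\|\delta\|^2,\|\delta\|\}$. Since $0\le\ell'_h\le1$, $C'\le D$, and $\mathbb E\delta=-\gamma G(\tau)$, this gives (1). □

## III. A Family of Hard Instances

Our examples store a real number in parameters that the gradient step cannot move. This requires a function with an interval of critical values, a phenomenon discovered by Whitney [13]. We use a version of Grinberg's additive construction [14].

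**Lemma 2.** *For every $n\ge3$ there are a nondecreasing $\psi_n\in C^{n-1}(\mathbb R)$, zero on $(-\infty,0]$ and constant on $[1,\infty)$, and a Borel map $w:[0,1]\to[0,1]^n$, such that*

$$\textstyle\sum_{i=1}^n2^{i-1}\psi_n(w_i(u))=u\quad\text{and}\quad\psi_n'(w_i(u))=0\quad\text{for all }u,i.$$

*Proof.* Choose $2^{-n/(n-1)}<\beta<1/2$. Form the Cantor set in $[0,1]$ in which each interval retains two end pieces of relative length $\beta$. On each gap of generation $j\ge1$, let $\psi_n'$ be a rescaled copy of a fixed smooth nonnegative bump, with area $2^{-nj}(2^n-2)/(2^n-1)$. Set $\psi'_n=0$ elsewhere. Generation $j$ has $C^{n-2}$ norm $O(2^{-nj}\beta^{-(n-1)j})$, which is summable, so $\psi_n\in C^{n-1}$.

The bumps inside a retained interval of generation $j$ have total area $2^{-nj}/(2^n-1)$. Such an interval and a gap of the same generation therefore carry area $2^{-nj}$ together. Hence $\psi_n$ sends the Cantor point with binary address $(b_j)$ to $\sum_jb_j2^{-nj}$. Expand $u$ in base $2^n$, and let the $i$-th bits of its digits form the address of $w_i(u)$. □

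Taking $n=3$ and rescaling, we obtain $W\in C^2(\mathbb R^3)$, bounded together with its first two derivatives, and a bounded Borel map $\rho$, such that

$$W(\rho(u))=u,\qquad\nabla W(\rho(u))=0,\qquad u\in[-\pi,\pi].$$

For $x\in\mathbb R^3$ and $\theta=(s,w,w')\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, define

$$f(x,\theta)\triangleq x_1+x_2\alpha+x_3s,\qquad\alpha\triangleq\sin A,\qquad A\triangleq W(w)+W(w')\sin s.\tag{2}$$

When $w$ and $w'$ lie in the range of $\rho$, a gradient step changes only $s$ and $\mu$.

The distribution depends on $\varepsilon\in(0,1/2)$ and on a positive summable sequence $(e_k)_{k\ge0}$ with $e_{k+1}\le2e_k$. Put

$$M_k\triangleq(2^ke_k)^{1/(\kappa+1)},\qquad d_k\triangleq2^{-k}M_k,$$

so that $d_kM_k^\kappa=e_k$ and $d_{k+1}\le2^{-\nu}d_k$. Draw independently a fair label $y$, a level $k$ with probability proportional to $d_k$, and uniform variables

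$$R\in[-1-\varepsilon,1+\varepsilon],\qquad U\in[-2,-1]\cup[1,2],\qquad\xi\in[-1,1].$$

With probability $1-\varepsilon$ the observation is *regular*, with $x=(yR,-y,0)$. Otherwise it is *heavy*, with $x=(d_kU,0,M_k\xi)$. The risk is then $V=L(\alpha,\mu)+\Lambda(s,\mu)$, where

$$L(\alpha,\mu)\triangleq(1-\varepsilon)\,\mathbb E(\alpha+y\mu-R)_+,\qquad\Lambda(s,\mu)\triangleq\tfrac\varepsilon2\,\mathbb E|d_kU+sM_k\xi-\mu|.$$

Both functions are convex, are even in $\mu$, and have bounded gradients. The function $\Lambda$ is also even in $s$. Further, $0\le\partial_\alpha L\le1$, and $L(\cdot,0)$ is strictly increasing on $[-1,1]$.

**Lemma 3.** *This family satisfies conditions 2 and 3, and*

$$\operatorname{sgn}(\mu)\,\partial_\mu V\ge c\min\{|\mu|,1\}.\tag{3}$$

*For every $k$, if $|\mu|\le d_k$ and $|s|\ge12\cdot2^{-k}$, then*

$$\operatorname{sgn}(s)\,\partial_s\Lambda(s,\mu)\ \ge\ \frac{\Lambda(s,\mu)-\Lambda(0,\mu)}{|s|}\ \ge\ c\,d_kM_k.\tag{4}$$

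*Finally, $P_{\mathrm E}$ is continuous in $(\alpha,s,\mu)$. At $s=\mu=0$, it is below $\varepsilon$ for $\alpha=-1$ and above $1-\varepsilon$ for $\alpha=1$.*

*Proof.* We have $C_{\nabla f}\le K$, $C_f\le K+|x_3|$, and $\mathbb E|x_3|^\kappa\le K\sum e_k$. This is condition 2.

Regular scores have bounded density. A heavy score equals $d_k(U+2^ks\xi)$, so level $k$ contributes at most $K\min\{1,(2^k|s|)^{-1}\}$ to the density. The levels with $2^k|s|>1/2$ give a bounded geometric sum. Every other level is supported on $d_k/2\le|u|\le5d_k/2$, and these sets have bounded overlap because $d_k$ decreases geometrically. This is condition 3.

For $\mu>0$, we have $\partial_\mu\Lambda\ge0$ and $\partial_\mu L=\frac{1-\varepsilon}2\mathbb P[|R-\alpha|<\mu]$, which gives (3). The first inequality in (4) is convexity. For the second, the symmetry of $\xi$ gives

$$\Lambda(s,\mu)-\Lambda(0,\mu)=\tfrac\varepsilon2\,\mathbb E\big(|s\xi|M_k-|d_kU-\mu|\big)_+.$$

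On the specified level, if $|\xi|\ge1/2$, the integrand is at least $|s|M_k/2-3d_k\ge|s|M_k/4$. This event has probability $cd_k$.

Continuity of $P_{\mathrm E}$ holds because ties have probability zero. At $s=\mu=0$, it equals $\frac\varepsilon2+(1-\varepsilon)\frac{1+\varepsilon+\alpha}{2+2\varepsilon}$. □

## IV. Learning-Rate Thresholds

We say that Algorithm 1 *$\varepsilon$-oscillates* if, from every starting point, almost surely $\tau_t$ is bounded, $V(\tau_t)$ does not converge, and

$$\liminf_{t\to\infty}P_{\mathrm E}(\tau_t)<\varepsilon,\qquad\limsup_{t\to\infty}P_{\mathrm E}(\tau_t)>1-\varepsilon.$$

Sort a schedule in nonincreasing order, breaking ties by index. Let $\Gamma_t$ be the sum of $\gamma_t$ and all rates preceding it in this order. For a nonincreasing schedule, $\Gamma_t=\gamma_1+\dots+\gamma_t$.

**Theorem 1.** *For every $\kappa>1$ and every schedule, the following hold.*

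*(a) On every admissible instance, $\liminf_t\|G(\tau_t)\|=0$ a.s.*

*(b) If*

$$\sum_{t=1}^\infty\gamma_t^2\,\Gamma_t^{2/(\kappa-1)}<\infty,\tag{5}$$

*then on every admissible instance $V(\tau_t)$ converges a.s. to an integrable limit.*

*(c) If (5) fails, then for every $\varepsilon\in(0,1/2)$ there is an admissible instance, with $x\in\mathbb R^3$, $\theta\in\mathbb R^7$, and $\mathcal H$ of bounded range, on which Algorithm 1 $\varepsilon$-oscillates.*

*Proof.* We obtain (a) and (b) by truncating $D$. For (c), we choose by duality a distribution on which this truncation cannot be improved.

**1.** Apply Lemma 1 with $h=0$. For every $b>0$,

$$B_0\le(\gamma D-|v|)_+\le(\gamma b-|v|)_++\gamma D\,\mathbb 1[D>b].$$

The first term on the right has mean at most $C_F\gamma^2b^2$. Also, $\min\{\gamma^2D^2,\gamma D\}\le\gamma^2b^2+\gamma D\,\mathbb 1[D>b]$. By condition 4, for any numbers $b_t>0$,

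$$\mathbb E_tV(\tau_{t+1})\le V(\tau_t)-\gamma_t\|G(\tau_t)\|^2+K\gamma_t^2b_t^2+K\gamma_t\,\mathbb E\big[D\,\mathbb 1[D>b_t]\big].\tag{6}$$

With $b_t=\gamma_t^{-1/4}$, the last two terms are $o(\gamma_t)$. Taking expectations and summing gives $\liminf_t\mathbb E\|G(\tau_t)\|^2=0$. Fatou's lemma proves (a).

**2.** Now take $b_t=\Gamma_t^{1/(\kappa-1)}$. The series $\sum\gamma_t^2b_t^2$ is (5). By the definition of $\Gamma_t$, the rates with $\Gamma_t<u$ have sum at most $u$. Therefore

$$\sum_t\gamma_t\,\mathbb E\big[D\,\mathbb 1[D>b_t]\big]=\mathbb E\Big[D\sum_t\gamma_t\mathbb 1[\Gamma_t<D^{\kappa-1}]\Big]\le\mathbb ED^\kappa<\infty.$$

By (6) and (M1), $V(\tau_t)$ converges a.s. Its expectations are bounded, so the limit is integrable. This proves (b).

**3.** Suppose that (5) fails. Since $\Gamma_t\to\infty$, we may ignore the finitely many rates above 1. Let class $k\ge0$ consist of the $n_k$ times with $2^{-k-1}<\gamma_t\le2^{-k}$. Put

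$$S_k\triangleq n_k2^{-2\lambda k},\qquad T_k\triangleq\sum_{j\le k}2^{-\nu(k-j)}S_j\ \ge S_k.$$

In class $k$ we have $\Gamma_t\le\sum_{j\le k}n_j2^{-j}=2^{\nu k}T_k$. The contribution of this class to (5) is thus at most

$$n_k4^{-k}(2^{\nu k}T_k)^{2/(\kappa-1)}=S_kT_k^{2/(\kappa-1)}\le T_k^{1/\nu}.\tag{7}$$

Hence $T\notin\ell^{1/\nu}$, and Young's convolution inequality gives $S\notin\ell^{1/\nu}$. The exponent conjugate to $1/\nu$ is $(\kappa+1)/2$. By the converse of Hölder's inequality, some summable $e_k\ge0$ satisfy $\sum S_ke_k^{2/(\kappa+1)}=\infty$.

Replace $e_k$ by $K\sum_j2^{-|k-j|}e_j$ with $K$ large. The new sequence is positive and summable, dominates the old one, and has $e_{k+1}\le2e_k$ and $M_0\ge48$. Use it in Section III. Then

$$\sum_kn_kd_k^2=\sum_kS_ke_k^{2/(\kappa+1)}=\infty.\tag{8}$$

**4.** Put $V_\pm\triangleq L(\pm1,0)+\Lambda(0,0)$, so that $V_-=\min V$. For $u\in[V_-,V_+]$, let $\tau^{(u)}$ be the point with $s=\mu=0$, $w'=\rho(0)$, and $w=\rho(\arcsin\alpha)$, where $\alpha$ is chosen to give risk $u$. Define

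$$\mathcal H(\tau)\triangleq\begin{cases}\tau^{(V_-)},&\alpha=1,\\ \tau^{(\min\{V(\tau),V_+\})},&\alpha<1.\end{cases}$$

This map has bounded range and satisfies condition 4. It preserves the risk exactly whenever $V(\tau)<V_+$.

For $t\ge2$, we have $\tau_t=\tau^{(u)}$ for some $u$. The gradient step leaves $\alpha$ unchanged, since $w,w'$ do not move and $W(w')=0$. By evenness and convexity in $\mu$,

$$V(\tilde\tau_{t+1})-V(\tau_t)\ge\Lambda(\tilde s_{t+1},0)-\Lambda(0,0)\ge0.$$

With a fixed positive probability, the new observation is heavy, of level 0, misclassified, and has $|\xi|\ge1/2$. If $t$ is in class $k$, this gives $|\tilde s_{t+1}|\ge24\gamma_t\ge12\cdot2^{-k}$. By (4), the gradient step then raises the risk by at least $cd_k^2$.

By (8) and (M3), these gains have infinite sum a.s. The risk therefore reaches $V_+$ infinitely often, and each time its next value is $V_-$. These two values correspond to $\alpha=1$ and $\alpha=-1$, so Lemma 3 proves (c). □

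The transformation just constructed replaces one classifier by another. Forbidding this permits larger learning rates, but still excludes some square-summable ones.

**Theorem 2.** *Let $\kappa>1$.*

*(a) On every admissible instance with rule-preserving $\mathcal H$, and for every nonincreasing schedule with $\sum\gamma_t^q<\infty$, the risk $V(\tau_t)$ converges a.s.*

*(b) For every $\varepsilon\in(0,1/2)$ there is an admissible instance, with $x\in\mathbb R^3$, $\theta\in\mathbb R^7$, and a rule-preserving $\mathcal H=\mathcal H\circ\mathcal H$, on which Algorithm 1 $\varepsilon$-oscillates for every schedule $\gamma_t=\gamma_1t^{-a}$ with $1/r<a<1/q$.*

*In particular, (a) is false for every exponent larger than $q$.*

*Proof.* For (a), we use the fact that a rule-preserving map also preserves every smoothed risk $V_h$. For (b), we convert the fluctuations of $s$ into a one-way drift of the phase $A$.

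**1.** The derivative $\ell'_h$ differs from $\ell'_0$ only on $[-h,h]$. By Hölder's inequality,

$$\|G_h-G\|\le\mathbb E\big[C\,\mathbb 1[|v|\le h]\big]\le Kh^{1-1/\kappa}.$$

Hence $-\langle G_h,G\rangle\le\frac14\|G_h-G\|^2\le Kh^{2-2/\kappa}$. Next, $\ell_h'$ is $1/(2h)$-Lipschitz and is constant on each side of $[-h,h]$, so

$$B_h\le\frac{\gamma^2D^2}h\,\mathbb 1[\gamma D\le h,\ |v|\le2h]+\gamma D\,\mathbb 1[\gamma D>h].$$

The second term has mean at most $K\gamma^\kappa h^{1-\kappa}$. If $\kappa\le2$, so does the first. If $\kappa>2$, independence and Hölder's inequality bound the mean of the first by

$$\frac{\gamma^2}h\,\mathbb E[C'^2]\;\mathbb E\big[C^2\mathbb 1[|v|\le2h]\big]\le K\gamma^2h^{-2/\kappa}.$$

The remaining error term in (1) is at most $K\gamma^r$.

Choose $h_t=\gamma_t^{r/(r+2)}$. For $\kappa\le2$, both $\gamma_th_t^{2-2/\kappa}$ and $\gamma_t^\kappa h_t^{1-\kappa}$ equal $\gamma_t^q$. For $\kappa>2$, both $\gamma_th_t^{2-2/\kappa}$ and $\gamma_t^2h_t^{-2/\kappa}$ equal $\gamma_t^q$, while $\gamma_t^\kappa h_t^{1-\kappa}=\gamma_t^{(\kappa+1)/2}\le K\gamma_t^q$. Since $h_t$ is nonincreasing,

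$$\mathbb E_tV_{h_{t+1}}(\tau_{t+1})\le\mathbb E_tV_{h_t}(\tilde\tau_{t+1})\le V_{h_t}(\tau_t)+K\gamma_t^q.$$

Now (M1) and $|V_{h_t}-V|\le h_t/4$ prove (a).

**2.** For (b), take the instance of Section III with $e_k=(k+1)^{-2}$. Put $\eta\triangleq-c_0\,\partial_s\Lambda(s,\mu)$, where $c_0\in(0,1/2]$ is small enough that $|\eta|\le\pi$ everywhere. Let $\mathcal H$ keep $s$ and $\mu$, and set

$$w'\leftarrow\rho(\eta),\qquad w\leftarrow\rho(A-\eta\sin s),$$

with the last argument reduced modulo $2\pi$ to $[-\pi,\pi)$. By (2), this preserves $A$ modulo $2\pi$. So $\mathcal H$ is rule-preserving and idempotent.

For $t\ge2$, write $g_t\triangleq\partial_s\Lambda(s_t,\mu_t)$. Then

$$\Delta_t\triangleq s_{t+1}-s_t=-\gamma_t\bar g_t+\zeta_t,\qquad\bar g_t\triangleq g_t\,(1-c_0\,\partial_\alpha L\cos A_t\cos s_t),\tag{9}$$

where $\zeta_t$ is a martingale difference. The factor in parentheses lies in $[1/2,3/2]$. Also, $\mathbb E_t|\Delta_t|^r+\mathbb E_t|\zeta_t|^r\le K\gamma_t^r$, which is summable because $ar>1$.

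**3.** We show that $\mu_t\to0$ and $s_t\to0$ a.s. Consider any real recursion $u_{t+1}=u_t-\gamma_tb_t+\zeta_t$ in which $b_t$ is bounded and $\sum\zeta_t$ converges. Suppose that, for each $\delta>0$, we have $b_t\operatorname{sgn}u_t\ge c_\delta>0$ whenever $|u_t|\ge\delta$ and $t$ is large.

The sequence $u'_t=u_t+\sum_{i\ge t}\zeta_i$ has increments $-\gamma_tb_t\to0$. For large $t$, its modulus falls by at least $c_\delta\gamma_t$ whenever $|u'_t|\ge2\delta$. It therefore eventually stays in $[-3\delta,3\delta]$, and so $u_t\to0$.

By (M2) and (3), this argument applies to $\mu_t$. It then applies to $s_t$, by (9) and by (4) with any fixed $k$ satisfying $12\cdot2^{-k}\le\delta$.

**4.** Next, for every $\beta$ with $1/a-1<\beta<1$,

$$\sum_t\gamma_t|\mu_t|^{2\beta}<\infty\quad\text{a.s.}\tag{10}$$

To see this, fix $0<b<2a-1$. By (3) and $|\mu_{t+1}-\mu_t|\le\gamma_t$,

$$\mathbb E_t\big[(t+1)^b\mu_{t+1}^2\big]\le t^b\mu_t^2-2Y_t+t^{b-1}\mu_t^2+Kt^{b-2a},$$

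where $Y_t=c\,t^{b-a}\min\{\mu_t^2,|\mu_t|\}$. Since $a<1$ and $\mu_t\to0$, the quantity $(t^{b-1}\mu_t^2-Y_t)_+$ is eventually zero. Thus (M1) gives $\sum t^{b-a}\mu_t^2<\infty$. Finally,

$$|\mu_t|^{2\beta}\le t^b\mu_t^2+t^{-b\beta/(1-\beta)},$$

and $a+b\beta/(1-\beta)>1$ when $b$ is close to $2a-1$. This proves (10).

**5.** We now show that the noise keeps $s_t$ from settling too quickly. For $1<m<2$, put

$$B_t\triangleq|s_{t+1}|^m-|s_t|^m-m|s_t|^{m-1}\operatorname{sgn}(s_t)\Delta_t,\qquad j\triangleq\frac{1-a}{2(m-1)},\qquad\sigma_t\triangleq t^{-j}.$$

Taylor's formula gives $B_t\ge c\Delta_t^2(|s_t|+|\Delta_t|)^{m-2}$. This bound increases with $|\Delta_t|$ and decreases with $|s_t|$. We claim that some $m\in(2\lambda,2)$ satisfies both

$$(m-1)/\lambda>1/a-1\tag{11}$$

and, for all large $t$,

$$\mathbb E_t\min\{B_t,1\}\ge c/t\quad\text{on }\{|s_t|\le\sigma_t\}.\tag{12}$$

The label of a heavy observation is independent of its features. So, for each $k$, the event $|\Delta_t|\ge\gamma_tM_k/2$ has conditional probability at least $cd_k$. There are two cases.

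*Case $1/a>2-1/\kappa$.* Take $m=2a/(3a-1)$, which lies in $(2\lambda,2)$. Then $1/a-1=2(m-1)/m$, which gives (11). Also, $j=(3a-1)/2<a$ and $jm=a$. Level 0 alone bounds the left side of (12) from below by $c\gamma_t^2\sigma_t^{m-2}\ge c/t$.

*Case $1/a\le2-1/\kappa$.* Here the assumption $1/a>q$ forces $1/a>3\kappa/(\kappa+2)$. Since $\nu/\lambda=1-1/\kappa$, every $m>2\lambda$ satisfies (11). At $m=2\lambda$ we have

$$j\le\frac a{2\lambda}<a,\qquad\kappa(a-j)+jm=\frac{\kappa(3a-1)}2<1.$$

Choose $m$ slightly above $2\lambda$, so that still $j<a$ and $\kappa(a-j)+jm<1$. Let $k$ be the first level with $M_k\ge\sigma_t/\gamma_t$. For large $t$, we have $k=O(\log t)$ and $M_k\le2\sigma_t/\gamma_t$. Since $d_k=e_kM_k^{-\kappa}$, the left side of (12) is at least

$$c\,d_k\sigma_t^m\ge c\,t^{-\kappa(a-j)-jm}(\log t)^{-2}\ge c/t.$$

**6.** We deduce that

$$\sum_t\gamma_tg_t^2=\infty\quad\text{a.s.}\tag{13}$$

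By (11) and $a>1/2$, we can fix $\beta$ with $1/a-1<\beta<\min\{1,(m-1)/\lambda\}$. For $0<|s|\le1$, let $k$ be the first level with $12\cdot2^{-k}\le|s|$. Up to constants and powers of $k+1$, the numbers $d_kM_k$ and $d_k$ equal $|s|^\nu$ and $|s|^\lambda$.

If $|\mu|\le d_k$, then (4) and $m-1>\nu$ give $|\partial_s\Lambda|\ge c|s|^{m-1}$. Otherwise, $m-1>\lambda\beta$ gives $|\mu|^\beta\ge c|s|^{m-1}$. Thus, for large $t$,

$$|s_t|^{m-1}\le K\big(|g_t|+|\mu_t|^\beta\big).\tag{14}$$

Consider the event on which the series (13) converges. There, (10) and (14) give $\sum\gamma_t|s_t|^{2m-2}<\infty$. Since $\gamma_t\sigma_t^{2m-2}=\gamma_1/t$, the sum of $1/t$ over the times with $|s_t|>\sigma_t$ is finite. By (12) and (M3), $\sum B_t=\infty$.

On the same event, sum the definition of $B_t$ using (9). The telescoping part converges because $s_t\to0$. The martingale part converges by (M2). The drift part converges because $\sum\gamma_t|g_t||s_t|^{m-1}<\infty$, by the Cauchy–Schwarz inequality. So $\sum B_t<\infty$. The event must therefore have probability zero, which proves (13).

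**7.** Choose the representatives of $A_t$ modulo $2\pi$ so that $\mathcal H$ does not change them. By (2) and (9),

$$\begin{aligned}A_{t+1}-A_t&=-c_0g_t(\sin s_{t+1}-\sin s_t)\\&=c_0\gamma_tg_t\bar g_t\cos s_t-c_0g_t\zeta_t\cos s_t+O(|\Delta_t|^r).\end{aligned}$$

The last two terms have a.s. convergent sums. The first is eventually at least $c\gamma_tg_t^2$. By (13), $A_t\to\infty$, and its increments tend to zero.

Consequently, every point of $[-1,1]$ is a limit point of $\alpha_t=\sin A_t$, while $(s_t,\mu_t)\to(0,0)$. Lemma 3 and the strict monotonicity of $L(\cdot,0)$ complete the proof. □

## V. Discussion

### A. Hyperplane Decision Functions

The decision function (2) is artificial, but the exponent $2\lambda$ does not depend on that choice. Consider the hyperplane score $f(x,\theta)=\langle\theta,x\rangle/\|\theta\|$ recommended in [1].

Its singularity at the origin is never visited below, because a gradient step from the unit sphere ends in $\|\theta\|\ge1$. To satisfy conditions 2–4 globally, blend the score smoothly inside the unit ball into an extra independent uniform feature, and let $\mathcal H$ be the identity for $\|\theta\|<1$. The density stays bounded because one of the two blending weights is at least $1/2$.

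**Theorem 3.** *For every $\kappa>1$ there is an admissible hyperplane instance with $\theta\in\mathbb R^7$, regularized as above and with a suitable $\mathcal H$, that has the following property. If $\|\theta_1\|=1$ and the schedule satisfies $\sum\gamma_t^p=\infty$ for some $p>2\lambda$, then $\|\theta_t\|=1$ and $\mu_t=0$ for all $t\ge2$, but a.s. $V(\tau_t)$ does not converge.*

*Proof.* The main task is to realize the function of Lemma 2 as a hyperplane risk. We do this by inverting the cosine transform, a classical operation [15, Section 3.5], in an explicit special case.

**1.** Let $\phi$ be an even $C^4$ function compactly supported in $(-1,1)\setminus\{0\}$. We claim that there is a bounded even function $P$ on the sphere $S^5\subset\mathbb R^6$ such that

$$\int_{S^5}|\langle\vartheta,\omega\rangle|\,P(\omega)\,d\omega=\phi(\vartheta_1)\quad\text{for all }\vartheta\in S^5.\tag{15}$$

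For $\sigma>0$, put

$$Q(\sigma)=\tfrac23\sigma^3\sqrt{1+\sigma^2}\;\phi\big((1+\sigma^2)^{-1/2}\big),\qquad\Psi(\sigma)=\Big(\frac{Q'(\sigma)}{2\sigma}\Big)'.$$

Both functions are compactly supported in $(0,\infty)$. Extend $\Psi$ to an even $C^2$ function. Integration by parts gives

$$\int_0^\sigma\Psi(u)(\sigma^2-u^2)\,du=Q(\sigma),\qquad\tfrac12\int_{\mathbb R}|a+u|\,\Psi''(a)\,da=\Psi(u).$$

Let $Z$ be uniform on $S^4$. Its projection on any unit vector has density $\frac34(1-u^2)$ on $[-1,1]$. For $0<|\vartheta_1|<1$ and $\sigma=\sqrt{1-\vartheta_1^2}/|\vartheta_1|$, we get

$$\tfrac12\int_{\mathbb R}\mathbb E|\langle\vartheta,(a,Z)\rangle|\,\Psi''(a)\,da=|\vartheta_1|\,\mathbb E\Psi(\sigma Z_1)=\frac{3|\vartheta_1|Q(\sigma)}{2\sigma^3}=\phi(\vartheta_1).$$

The outer expressions agree for all $\vartheta$ by continuity. The substitution $\omega=(a,Z)/\sqrt{1+a^2}$ yields (15). The resulting $P$ is bounded and even because $\Psi''$ is bounded, even, and compactly supported.

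**2.** Let $\phi(u)$ be $\psi_5(10|u|-2)$ times a smooth even nonnegative cutoff that equals 1 for $|u|\le0.35$ and 0 for $|u|\ge0.4$. Put

$$\Omega(\vartheta)=\sum_{i=1}^52^{i-1}\phi(\vartheta_i)\ge0.$$

By Lemma 2, $\Omega$ takes every value in $[0,1]$ at a point of $S^5$ where $\nabla\Omega=0$. Indeed, the first five coordinates can be chosen in $[0.2,0.3]$, and the sixth completes the norm to 1.

Add the five weighted versions of (15), add a large constant to the integrand's weight, and normalize. This gives a symmetric random vector $\omega\in S^5$ with bounded density, such that $\mathbb E|\langle\vartheta,\omega\rangle|=c_1+c_2\Omega(\vartheta)$ with $c_1,c_2>0$.

Independently, draw $\xi$ uniformly from $[-1,1]$ and $k\ge1$ with probability proportional to $k^{-2}2^{-\lambda k}$. For a constant $b\in(0,1]$ chosen below, set

$$x=(x_0,x')=\big(2^{(1-\lambda)k}\xi,\ b\,2^{-\lambda k}\omega\big),\qquad y=\operatorname{sgn}(\xi\omega_6).$$

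Since $\kappa(1-\lambda)=\lambda$, we have $\mathbb E\|x\|^\kappa<\infty$, which gives condition 2. Write a unit vector as $\theta=(s,\theta')$. If $s^2\ge1/2$, conditioning on $k$ and $\omega$ bounds the density of $\langle\theta,x\rangle$ by 1. Otherwise, conditioning on $k$ and $\xi$ bounds it by $Kb^{-1}\sum k^{-2}$. This gives condition 3.

**3.** By symmetry, $\mathbb Ey=0$ and $\mathbb E[yx]=0$. Hence $V(\theta,\mu)=\frac12\mathbb E|\langle\theta,x\rangle-\mu|\ge V(\theta,0)$ for unit $\theta$. Define

$$N(\vartheta)=\tfrac12\mathbb E|\langle\vartheta,x'\rangle|,\qquad\Phi(s)=\tfrac12\mathbb E\big(|sx_0|-2^{-\lambda k}\big)_+.$$

On $S^5$, the function $N$ is a fixed positive multiple of $b(c_1+c_2\Omega)$. The function $\Phi$ does not depend on $b$. Keeping only the first level with $4\cdot2^{-k}\le|s|$ shows that

$$\Phi(s)\ge c|s|^{2\lambda}/\log^2(2/|s|),\qquad0<|s|\le1.\tag{16}$$

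We can therefore choose $b$ so small that $s^2\max_{S^5}N\le\Phi(s)/2$ for $|s|\le1$. Put $\vartheta=\theta'/\|\theta'\|$, or any fixed unit vector if $\theta'=0$. The symmetry of $\xi$ and the bound $\|\theta'\|\ge1-s^2$ give

$$V(\theta,\mu)\ge\|\theta'\|N(\vartheta)+\Phi(s)\ge N(\vartheta)+\Phi(s)/2.\tag{17}$$

**4.** Let $V_-$ and $V_+$ be the values of $N$ at $\Omega=0$ and $\Omega=1$. For $u\in[V_-,V_+]$, let $\tau^{(u)}$ have $s=\mu=0$, with $\theta'$ the critical point from step 2 at which $N=u$. For $\|\theta\|\ge1$, define

$$\mathcal H(\tau)=\begin{cases}\tau^{(V_-)},&N(\vartheta)\ge(V_-+V_+)/2,\\ \tau^{(\min\{V(\tau),V_+\})},&\text{otherwise.}\end{cases}$$

Call the first case a *reset*. By (17), $V\ge V_-$ on this region, so condition 4 holds.

We may decrease $p$ so that $2\lambda<p<2$. A gradient step from $\tau_t=\tau^{(u)}$ moves $\vartheta$ by at most $\gamma_t$, so it changes $N(\vartheta)$ by $O(\gamma_t^2)$.

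Let $E_t$ be the event that the new observation is misclassified and $|\xi|\ge1/2$. Its conditional probability is $1/4$, because $x\mapsto-x$ reverses the decision and preserves the label. On $E_t$, if $\gamma_t\le1$, the new normalized vector has $|s|\ge\gamma_t/3$. By (16) and (17), for large $t$,

$$V(\tilde\tau_{t+1})-V(\tau_t)\ge c\gamma_t^p\,\mathbb 1[E_t]-K\gamma_t^2.\tag{18}$$

The indicators are i.i.d., and $\gamma_t^2=o(\gamma_t^p)$. By the strong law for bounded weights, the partial sums of the right side tend to $+\infty$ a.s.

Suppose that there are only finitely many resets. At a late time, the value $V(\tau_t)=V_+$ would force a reset. So eventually $V(\tau_{t+1})=V(\tilde\tau_{t+1})<V_+$, contradicting (18). There are therefore infinitely many resets, and each takes the risk from at least $(V_-+V_+)/2-o(1)$ to $V_-$. □

### B. Role of the Transformation

In Theorem 2(b), the failure is caused entirely by the choice among equivalent parameter vectors. Start the same instance with $s=0$, $w'=\rho(0)$, and $w$ in the range of $\rho$, and replace $\mathcal H$ by the identity. Then $w$, $w'$, and $\alpha$ never move. Step 3 of that proof, with $\bar g_t=g_t$, shows that the parameters converge a.s. for the same learning rates.

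Thus an analysis that goes beyond the exponent $q$ must use more about $\mathcal H$ than its preserving the classifier, or must restrict the instances further. Our lower bounds do not apply to the plain normalization of [1, Algorithm 2]. For that algorithm, Theorem 2(a) improves the guarantee in [1] for nonincreasing rates.

### C. Convergence Conditions and Their Limits

The condition $\sum\gamma_t^{2\lambda}<\infty$ of [1] says that $S\in\ell^1$, so it implies (5) by (7). The converse fails. For

$$\gamma_t=t^{-(\kappa+1)/(2\kappa)}\big(\log(t+1)\big)^{-b},$$

we have $\Gamma_t\asymp t\gamma_t$, and (5) holds exactly when $b>(\kappa-1)/(2\kappa)$. The condition of [1] requires $b>(\kappa+1)/(2\kappa)$. On this scale, the learning rates of [1] can be enlarged by the factor $(\log t)^{1/\kappa}$ and by no higher power of the logarithm.

For $\gamma_t=t^{-a}$, the critical values of $a$ for convergence of the risk are as follows.

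| Transformation | $1<\kappa\le2$ | $\kappa\ge2$ | $\kappa=2$ |
|---|---|---|---|
| Does not increase the risk | $\frac{\kappa+1}{2\kappa}$ | $\frac{\kappa+1}{2\kappa}$ | $3/4$ |
| Preserves the rule | $\frac{\kappa+2}{3\kappa}$ | $\frac{\kappa}{2\kappa-1}$ | $2/3$ |

In the first row, convergence can fail at the critical value itself. We have not settled the critical value in the second row, nor whether (5) remains exactly necessary for hyperplanes. By Theorem 1(a), the other conclusion of [1, Theorem 1], stationarity along a subsequence, holds for every vanishing nonsummable schedule.
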